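# A Short Proof of the Leverage Score Approximation in Matérn Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical leverage scores of Matérn kernel ridge regression (KRR) are close to an explicit integral involving the input density and the spectral density of the kernel. Chen and Yang (2021) quantified this fact using localized Sobolev interpolation, contour integration, and multivariate integration by parts. In this work, we give a short proof that substitutes one reproducing-kernel identity into itself and applies three elementary estimates. It covers every dimension and every Matérn smoothness. We also show that the original statement needs two corrections. Its explicit constants fail as the density tends to zero. Its absolute error bound fails for smooth kernels in dimension at least three, in a regime where its relative error bound diverges. With these corrections, we prove the whole theorem at the original rates.

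## 1 Introduction

Leverage scores determine which observations a Nyström approximation to KRR should keep (Alaoui and Mahoney, 2015), but computing them exactly requires inverting an $n$-by-$n$ matrix. Chen and Yang (2021) proposed to replace the rescaled score $G_\lambda(x_i,x_i)$ at an input $x_i\in\mathbb R^d$ by

$$\widetilde K_\lambda(x_i,x_i)=\int_{\mathbb R^d}\frac{ds}{p(x_i)+\lambda/m(s)},$$

where $p$ is the input density, $m$ the spectral density, and $\lambda$ the regularization parameter.

Their main theorem concerns the Matérn kernel of Sobolev order $\alpha>d/2$. Let $\tau$ be the sup-distance between the empirical and population distribution functions, and put

$$h=\lambda^{1/(2\alpha)},\qquad \eta=\tau h^{-d}+h.$$

Under two assumptions, recalled in Section 3.2, the theorem asserts that

$$\sup_{x\in B(x_i,\delta(x_i))}\big|G_\lambda(x,x_i)-\widetilde K_\lambda(x,x_i)\big|\le C_{x_i}h^{-d}\eta, \tag{1}$$

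$$\frac{\big|G_\lambda(x_i,x_i)-\widetilde K_\lambda(x_i,x_i)\big|}{G_\lambda(x_i,x_i)}\le C'_{x_i}\eta, \tag{2}$$

and that, with $C$ independent of $(x_i,h,n)$, one can take

$$C_{x_i}=C\max\{1,p(x_i)^{-1/2}\},\qquad C'_{x_i}=C\max\{1,p(x_i)^{1/2-d/(2\alpha)}\}\sqrt{p(x_i)}. \tag{3}$$

### 1.1 Related Works

Silverman (1984) showed that a univariate smoothing spline behaves like a kernel smoother whose bandwidth depends on the local density. Nychka (1995) bounded the spline weight function by iterating an integral equation driven by the error of the empirical distribution, a device that goes back to Cox (1983). Eggermont and LaRiccia (2006) treated equivalent kernels as reproducing kernels. These papers concern an interval on which the density is bounded below.

On $\mathbb R^d$, Pauwels, Bach and Vert (2018) obtained the asymptotics of population leverage scores from a variational formula. The only proof of the finite-sample bounds (1) and (2) that we know is that of Chen and Yang (2021). It is written for integer $\alpha$, and it estimates $d$ derivatives of a function of Sobolev order $\alpha$, which requires $\alpha\ge d$.

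Our tools are classical. The integral equation is of the Cox–Nychka type. Lemma 4 is a form of the Koksma–Hlawka inequality (Hlawka, 1961). Lemma 5 follows the polynomial approximation strategy used for sampling inequalities (Narcowich, Ward and Wendland, 2005). Lemma 6 uses a Littlewood–Paley decomposition (Stein, 1993).

### 1.2 Our Contribution

We arrange the argument so that the unknown function $G_\lambda$ is never differentiated and space is never cut into a neighborhood and its complement. This removes the three long components of the original proof.

| Original proof | This proof |
|---|---|
| Integration by parts on cubes for Sobolev functions, with $3^d$ terms and an approximation argument | Fubini's theorem for smooth functions (Lemma 4) |
| Sobolev and Gagliardo–Nirenberg interpolation, followed by three localized inequalities | One Taylor expansion (Lemma 5) |
| Exponential decay of $\widetilde K_\lambda$ and its derivatives, by locating complex poles and summing residues | One dyadic sum (Lemma 6) |

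For all $d\ge1$ and all real $\alpha>d/2$, we prove (2), and we prove (1) whenever $d\le2$, or $\alpha\le d$, or $\eta$ is bounded. The constants are explicit in $p(x_i)$. They can be put in the form (3) when $p(x_i)$ is bounded below.

The statement exactly as printed cannot be proved, because these restrictions are necessary. Proposition 3 shows that (3) is false as $p(x_i)\to0$, and that (1) can fail for every finite constant when $d\ge3$, $\alpha>d$ and $\eta\to\infty$.

## 2 Background and Problem Formulation

This section fixes the notation and identifies both sides of the approximation as reproducing kernels. We write $\nu=\alpha-d/2>0$, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\hat f(s)=\int f(x)e^{-2\pi\mathrm i s\cdot x}dx$. Constants in $\lesssim$ and $\gtrsim$ depend only on $d$ and $\alpha$.

### 2.1 Reproducing kernel Hilbert space and kernel ridge regression

**Reproducing kernel Hilbert space.** Like Chen and Yang, we normalize the Matérn kernel $K$ so that $m(s)=(1+|s|^2)^{-\alpha}$. Other normalizations amount to rescaling $x$ and $\lambda$. Its Hilbert space $\mathbb H$ consists of the real continuous $f\in L_2(\mathbb R^d)$ for which

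$$\|f\|_{\mathbb H}^2=\int(1+|s|^2)^\alpha|\hat f(s)|^2\,ds$$

is finite (Wendland, 2004, Theorem 10.12). By Cauchy–Schwarz, $\hat f$ is integrable, so Fourier inversion holds at every point.

**Kernel ridge regression.** Let $F_n$ be the empirical distribution function of $X_n=(x_1,\dots,x_n)$, and let $K_n$ be the kernel matrix. The KRR estimator is $n^{-1}\sum_iG_\lambda(\cdot,x_i)y_i$, where

$$G_\lambda(\cdot,x_i)=K(\cdot,X_n)v,\qquad v=n(K_n+n\lambda I)^{-1}e_i. \tag{4}$$

Equip $\mathbb H$ with the equivalent inner product

$$(f,g)_{n,\lambda}=\int fg\,dF_n+\lambda(f,g)_{\mathbb H}.$$

Then $(f,G_\lambda(\cdot,x_i))_{n,\lambda}=n^{-1}f(X_n)^T(K_n+n\lambda I)v=f(x_i)$. We may therefore define $G_\lambda$ on all of $\mathbb R^d\times\mathbb R^d$ as the reproducing kernel of this inner product. Cauchy–Schwarz gives

$$G_\lambda(x,y)^2\le G_\lambda(x,x)G_\lambda(y,y),\qquad \frac1{G_\lambda(x,x)}=\min_{f(x)=1}(f,f)_{n,\lambda}. \tag{5}$$

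The second formula is the one used by Pauwels, Bach and Vert (2018). Dividing it by $\lambda$ shows that

$$\lambda G_\lambda(x,x)\le\Lambda G_\Lambda(x,x)\le K(0)\qquad\text{for }\lambda\le\Lambda. \tag{6}$$

### 2.2 Equivalent Kernel

Let $F$ be a distribution function with a Lipschitz density $p$, and let $\tau=\|F_n-F\|_\infty$. Such a density is bounded. We let $L$ bound both $p$ and its Lipschitz constant. For $p(x_0)>0$, the equivalent kernel is

$$\widetilde K_\lambda(x,x_0)=\int\frac{e^{2\pi\mathrm i s\cdot(x-x_0)}}{p(x_0)+\lambda(1+|s|^2)^\alpha}\,ds.$$

By Parseval's identity, it represents evaluation at $x_0$ when $dF_n$ is replaced by $p(x_0)\,dx$ in $(\cdot,\cdot)_{n,\lambda}$. Its width, its scale, and the size of this replacement are measured by

$$t(x_0)=\Big(\frac{\lambda}{p(x_0)}\Big)^{1/(2\alpha)},\qquad \kappa(x_0)=\frac1{p(x_0)t(x_0)^d}=p(x_0)^{-\nu/\alpha}h^{-d},$$

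$$\varepsilon(x_0)=\kappa(x_0)\tau+\frac{L\,t(x_0)}{p(x_0)}=p(x_0)^{-\nu/\alpha}\,\tau h^{-d}+L\,p(x_0)^{-1-1/(2\alpha)}\,h. \tag{7}$$

## 3 Leverage Score Approximation via an Integral Equation

We first describe the argument and then state the results. Complete proofs are in the appendix.

### 3.1 The argument in outline

Rescale so that $x_0=0$ and both $p(x_0)$ and $t(x_0)$ become $1$. The two kernels become $G(x,y)$ and $k(x-y)$, and their inner products differ by a signed measure $\sigma$. The reproducing property gives

$$G(x,y)=k(x-y)-\int k(x-z)G(z,y)\,d\sigma(z).$$

The measure $\sigma$ has a part due to the variation of $p$, which is small pointwise. It also has a part $\rho$ due to $F_n-F$, which is small only against sufficiently regular functions.

We substitute the identity into its own $\rho$-integral. After that, $\rho$ meets only a product of two translates of the explicit function $k$. The function $G$ enters only through its absolute value, and a crude polynomial growth bound suffices.

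### 3.2 Theoretical results

The first result needs no condition on the design or on $\lambda$. Put

$$\Delta(x_0)=\sup_{x:\ p(x)\ge p(x_0)/2}\big|G_\lambda(x,x_0)-\widetilde K_\lambda(x,x_0)\big|.$$

**Theorem 1 (Leverage score approximation).** *There are $c,C>0$, depending only on $d$ and $\alpha$, with the following property. Let $p(x_0)>0$, $\kappa=\kappa(x_0)$ and $\varepsilon=\varepsilon(x_0)$.*

*(a) If $\varepsilon\le c$, then $\Delta(x_0)\le C\kappa\varepsilon$.*

*(b) If $\varepsilon>c$, then $\Delta(x_0)\le C\kappa\,(L/p(x_0))^{2\nu}\varepsilon^{2\nu/d}$.*

*(c) In both cases, $|G_\lambda(x_0,x_0)-\widetilde K_\lambda(x_0,x_0)|\le C\varepsilon\,G_\lambda(x_0,x_0)$.*

The hypotheses of Chen and Yang are the following.

**Assumption 1.** The density $p$ is Lipschitz and $\tau\le C_0h^2$.

**Assumption 2.** For each $i$, $p(x_i)>0$ and $p\ge p(x_i)/2$ on a ball $B(x_i,\delta(x_i))$ whose radius is at least a large constant times $h\log(1/h)$.

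If $h>1$, both kernels are bounded by $K(0)/\lambda\lesssim h^{-d}\eta$, so (1) is trivial. We therefore take $h\le1$ when discussing (1).

**Corollary 2 (The Chen–Yang bounds).** *Suppose Assumptions 1 and 2 hold, and put*

$$A_i=p(x_i)^{-\nu/\alpha}+L\,p(x_i)^{-1-1/(2\alpha)},\qquad B_i=A_i\,p(x_i)^{-\nu/\alpha}\big(L/p(x_i)\big)^{2\nu}.$$

*The following hold for every $i$, with $C$ depending only on $d$ and $\alpha$.*

*(a) Inequality (2) holds with $C'_{x_i}=CA_i$.*

*(b) If $\alpha\le d$, inequality (1) holds with $C_{x_i}=CB_i$.*

*(c) If $\alpha>d$ and $\eta\le M$, inequality (1) holds with $C_{x_i}=CB_i(1+MA_i)^{2\nu/d-1}$. For $d\le2$ one can always take $M=C_0+1$.*

These constants decrease in $p(x_i)$. At points with $p(x_i)\ge p_*>0$, they can thus be replaced by (3), with $C$ depending also on $p_*$, $L$ and, in case (c), $M$.

The condition $\eta\le M$ holds in the intended application. For i.i.d. inputs and $h\asymp n^{-1/(2\alpha+d)}$, we have $\tau=O_P(n^{-1/2})$, so $\tau h^{-d}=O_P(n^{-\nu/(2\alpha+d)})$ and $\eta\to0$ in probability.

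The last result shows that the two changes to the original statement are forced.

**Proposition 3 (Necessity of the corrections).** *Let $p(x)\propto e^{-|x|}$, and fix $C_0>0$ and $x_0\in\mathbb R^d$. Consider all sufficiently small $h$ and all designs with $x_1=x_0$ that satisfy Assumptions 1 and 2.*

*(a) Constants for which (1), respectively (2), holds at $x_0$ throughout this family satisfy*

$$C_{x_0}\ge c'p(x_0)^{-2\nu/\alpha},\qquad C'_{x_0}\ge c'p(x_0)^{-\nu/\alpha},$$

*where $c'=c'(d,\alpha,C_0)>0$. Letting $|x_0|\to\infty$ refutes the second formula in (3) for every $(d,\alpha)$, and the first whenever $\alpha>2d/3$.*

*(b) If $d\ge3$ and $\alpha>d$, no finite $C_{x_0}$ makes (1) hold throughout this family.*

## 4 Conclusion and future work

The leverage score approximation for Matérn kernels follows from one iteration of an integral equation, and its relative error is governed by the single local quantity $\varepsilon(x_i)$. Once all relative errors are at most $1/2$, each normalized approximate score is at least one third of the true one. This is the input required by the Nyström analysis of Alaoui and Mahoney (2015).

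Two questions remain. We have not optimized the powers of $p(x_i)$ in Corollary 2. For random designs, one could also bound the function $E$ of Lemma 6 by a concentration inequality, which may improve on the worst-case term $\tau h^{-d}$.

---

# Appendix

Appendix A rescales the problem, proves two inequalities, and derives Theorem 1 and Corollary 2. Appendix B proves the estimate on the equivalent kernel used there. Appendix C contains the counterexamples, which the upper bounds do not rely on.

## A USEFUL FACTS

### A.1 Rescaling

Fix $x_0$ with $p_0=p(x_0)>0$, and write $t,\kappa,\varepsilon$ for the values at $x_0$. Define

$$\mu=\frac\kappa n\sum_{j=1}^n\delta_{(x_j-x_0)/t},\qquad q(x)=\frac{p(x_0+tx)}{p_0},\qquad \rho=\mu-q\,dx,\qquad \sigma=\mu-dx.$$

The signed measure $\rho$ is finite, with distribution function $\kappa(F_n-F)(x_0+tx)$. Hence

$$\sigma=\rho+(q-1)\,dx,\qquad |\rho((-\infty,x])|\le\varepsilon,\qquad |q(x)-1|\le\varepsilon|x|. \tag{8}$$

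For $f\in\mathbb H$, put

$$[f]^2=\int(t^2+|s|^2)^\alpha|\hat f(s)|^2ds,\qquad \|f\|_\mu^2=\int f^2d\mu+[f]^2,\qquad \|f\|_0^2=\int f^2dx+[f]^2.$$

Let $G$ be the reproducing kernel for $\|\cdot\|_\mu$. The reproducing kernel for $\|\cdot\|_0$ is $k(x-y)$, where $k$ is the even function

$$k(x)=\int\frac{e^{2\pi\mathrm i s\cdot x}}{1+(t^2+|s|^2)^\alpha}\,ds.$$

Since $\lambda=p_0t^{2\alpha}$, a change of variables gives $\|f(x_0+t\,\cdot)\|_\mu^2=\kappa\,(f,f)_{n,\lambda}$, and

$$G_\lambda(x_0+tx,x_0+ty)=\kappa\,G(x,y),\qquad \widetilde K_\lambda(x_0+ty,x_0)=\kappa\,k(y). \tag{9}$$

The inner product of $G(\cdot,y)$ and $k(x-\cdot)$ equals $G(x,y)$ for $\|\cdot\|_0$, and $k(x-y)$ for $\|\cdot\|_\mu$. Subtracting,

$$G(x,y)=k(x-y)-\int k(x-z)G(z,y)\,d\sigma(z). \tag{10}$$

Finally, fix the exponents $\gamma=4\nu/3$ and $b=d+1+5\nu/3$. We use only that

$$\gamma>\nu,\qquad d+1+\gamma<b<d+2\alpha. \tag{11}$$

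### A.2 A Discrepancy Inequality

Write $\mathcal D=\partial_1\cdots\partial_d$.

**Lemma 4.** *Let $a>d+1$, and let $\phi$ be smooth, with all derivatives of orders $0,\dots,d$ being $O(\langle x\rangle^{-a})$. Then*

$$\Big|\int\phi\,d\rho\Big|\le\varepsilon\int|\mathcal D\phi|\,dx,\qquad \Big|\int\phi\,d\sigma\Big|\le\varepsilon\int\big(|\mathcal D\phi|+|x||\phi|\big)\,dx.$$

*In particular,*

$$\int\langle x\rangle^{-a}(d\mu+dx)\le C_{a,d}(1+\varepsilon). \tag{12}$$

*Proof.* We have $\phi(x)=(-1)^d\int_{y\ge x}\mathcal D\phi(y)\,dy$, where $y\ge x$ is meant coordinatewise. By Fubini's theorem,

$$\int\phi\,d\rho=(-1)^d\int\mathcal D\phi(y)\,\rho((-\infty,y])\,dy.$$

Both inequalities now follow from (8). For (12), take $\phi=\langle x\rangle^{-a}$. ∎

### A.3 An Embedding Inequality

**Lemma 5.** *There is $c_0=c_0(d,\alpha)\in(0,1]$ such that $\varepsilon\le c_0$ implies $G(x,x)\lesssim\langle x\rangle^{2\gamma}$ for all $x$.*

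*Proof.* It suffices to show that $|f(x)|\lesssim\langle x\rangle^\gamma\|f\|_\mu$ for all $f\in\mathbb H$, and then take $f=G(\cdot,x)$.

Let $T$ be the Taylor polynomial at $0$ of $e^{2\pi\mathrm iu}$ of degree $\lfloor\gamma\rfloor$. Treating $|u|\le1$ and $|u|>1$ separately gives $|e^{2\pi\mathrm iu}-T(u)|\lesssim|u|^\gamma$ for all real $u$. The real polynomial

$$P(x)=\int_{|s|\le1}\hat f(s)\,T(s\cdot x)\,ds$$

therefore satisfies

$$|f(x)-P(x)|\lesssim\langle x\rangle^\gamma\int\min(1,|s|^\gamma)\,|\hat f(s)|\,ds\lesssim\langle x\rangle^\gamma[f]. \tag{13}$$

The last step is Cauchy–Schwarz. It uses that $\min(1,|s|^{2\gamma})|s|^{-2\alpha}$ is integrable, which holds because $\gamma>\nu>0$.

Put $N^2=\int P^2e^{-|x|^2}dx$. All norms on polynomials of degree at most $\gamma$ are equivalent, so the coefficients of $P$ are $\lesssim N$ in absolute value. Thus $|P(x)|\lesssim\langle x\rangle^\gamma N$, and Lemma 4 gives

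$$\Big|\int P^2e^{-|x|^2}d\sigma\Big|\lesssim\varepsilon N^2.$$

Choose $c_0$ so that the left side is at most $N^2/2$ whenever $\varepsilon\le c_0$. Then, by (13) and (12),

$$N^2\le2\int P^2e^{-|x|^2}d\mu\le4\int f^2d\mu+4\int(f-P)^2e^{-|x|^2}d\mu\lesssim\|f\|_\mu^2.$$

Together with (13), this proves the claim. ∎

The center $x_0$ and the parameter $\lambda$ were arbitrary. Evaluating the lemma at the center and using (9), we obtain for every $\lambda>0$ and every $x$ with $p(x)>0$ that

$$\varepsilon(x)\le c_0\quad\Longrightarrow\quad G_\lambda(x,x)\lesssim\kappa(x). \tag{14}$$

### A.4 Leverage Score Approximation: Proof of Theorem 1

Take $c=c_0/4$, and define $E(z)=\int k(x)k(x-z)\,d\rho(x)$. Lemma 6 in Appendix B shows that

$$|k(z)|\lesssim\langle z\rangle^{-b},\qquad |E(z)|\lesssim\varepsilon\langle z\rangle^{-b}. \tag{15}$$

**Part (a).** Let $x'=x_0+ty$ satisfy $p(x')\ge p_0/2$. Then $\kappa(x')\le2\kappa$ and, by (7), $\varepsilon(x')\le4\varepsilon\le c_0$. So (14) and (9) give $G(y,y)\lesssim1$. By (5) and Lemma 5,

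$$|G(z,y)|\lesssim\langle z\rangle^\gamma\qquad\text{for all }z.$$

Identity (10) at $x=0$ reads

$$k(y)-G(0,y)=\int k(z)G(z,y)(q(z)-1)\,dz+\int k(x)G(x,y)\,d\rho(x).$$

Substitute (10) into the last integral. Fubini's theorem applies because $\rho$ and $\mu$ are finite, $G(\cdot,y)$ is bounded, and $k$ is bounded and integrable. We get

$$k(y)-G(0,y)=\int k(z)G(z,y)(q(z)-1)\,dz+E(y)-\int E(z)G(z,y)\,d\sigma(z).$$

By (8), (15) and $|\sigma|\le\mu+dz$,

$$|k(y)-G(0,y)|\lesssim\varepsilon\int\langle z\rangle^{\gamma+1-b}dz+\varepsilon+\varepsilon\int\langle z\rangle^{\gamma-b}(d\mu+dz)\lesssim\varepsilon.$$

The last step uses $b-\gamma>d+1$ and (12). Multiplying by $\kappa$ proves (a).

**Part (b).** We increase the regularization until (14) applies. Let $R=Bt\varepsilon^{1/d}$, where $B=B(d,\alpha)$ is so large that $2B^{-d}\le c_0/2$ and $(Bc^{1/d})^{2\alpha}\ge2$.

Given $x$ with $p(x)\ge p_0/2$, put $\Lambda=p(x)R^{2\alpha}$, so that $\Lambda\ge\lambda$. With $\Lambda$ in place of $\lambda$, the width at $x$ is $R$, and the quantity (7) at $x$ is

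$$\frac{\tau}{p(x)R^d}+\frac{LR}{p(x)}\le\frac{c_0}2+\frac{2LR}{p_0}.$$

If $LR/p_0\le c_0/4$, then (6) and (14) give $\lambda G_\lambda(x,x)\le\Lambda G_\Lambda(x,x)\lesssim R^{2\nu}$. Otherwise we use $\lambda G_\lambda(x,x)\le K(0)$. Since $L\ge p_0$ and $t^{2\nu}/\lambda=\kappa$, both cases yield

$$G_\lambda(x,x)\lesssim\lambda^{-1}(LR/p_0)^{2\nu}\lesssim\kappa\,(L/p_0)^{2\nu}\varepsilon^{2\nu/d}.$$

This includes $x=x_0$, so by (5) the same bound holds for $|G_\lambda(x,x_0)|$. It also holds for $|\widetilde K_\lambda(x,x_0)|\lesssim\kappa$, because $\varepsilon>c$.

**Part (c).** We have $|k|\le k(0)$ and $[k]^2\le\|k\|_0^2=k(0)$. By the reproducing property, (15) and (12),

$$k(0)^2\le G(0,0)\|k\|_\mu^2\le G(0,0)\,k(0)\Big(1+\int|k|\,d\mu\Big)\lesssim(1+\varepsilon)\,G(0,0)\,k(0).$$

Hence $k(0)\lesssim(1+\varepsilon)G(0,0)$. If $\varepsilon>c$, the relative error is at most $1+k(0)/G(0,0)\lesssim\varepsilon$.

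If $\varepsilon\le c$, then $t\le Lt/p_0\le\varepsilon\le1$. The formula for $k$ gives $k(0)\gtrsim1$, and therefore

$$G_\lambda(x_0,x_0)=\kappa\,G(0,0)\gtrsim\kappa. \tag{16}$$

Part (a) now gives (c). ∎

### A.5 Proof of Corollary 2

Apply Theorem 1 at $x_0=x_i$. By (7), $\varepsilon\le A_i\eta$, which gives (a). By Assumption 2, the left side of (1) is at most $\Delta(x_i)$. Parts (a) and (b) of the theorem combine to give

$$\Delta(x_i)\lesssim\kappa\,(L/p(x_i))^{2\nu}\,\varepsilon\,(1+\varepsilon)^{\max(2\nu/d-1,\,0)}\le B_i\,h^{-d}\eta\,(1+A_i\eta)^{\max(2\nu/d-1,\,0)}.$$

The last exponent vanishes exactly when $\alpha\le d$. This proves (b) and the first assertion of (c). If $d\le2$ and $h\le1$, Assumption 1 gives $\eta\le C_0+1$. ∎

## B APPROXIMATION PROPERTIES

We write $k$ as a sum of smooth bumps of different widths. Since $\int|\mathcal D\phi|$ is invariant under dilation, narrow bumps cost no more in Lemma 4 than wide ones.

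**Lemma 6.** *The bounds (15) hold for all $t>0$ and $\varepsilon>0$.*

*Proof.* We have $\hat k(s)=\Phi(t,s)$, where $\Phi(\xi)=(1+|\xi|^{2\alpha})^{-1}$ is a fixed function on $\mathbb R^{d+1}$. Choose a smooth radial $\chi$ on $\mathbb R^{d+1}$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Then $\psi(\xi)=\chi(\xi)-\chi(2\xi)$ is supported in $1/2\le|\xi|\le2$.

Let $r$ range over $\{2^j:j\in\mathbb Z\}$. For $\xi\ne0$, telescoping gives $\sum_r\psi(r\xi)=1$ and $\sum_{r>1}\psi(r\xi)=\chi(2\xi)$. Therefore

$$\Phi(\xi)=\sum_{r\le1}\psi(r\xi)\Phi(\xi)+\chi(2\xi)+\sum_{r>1}\psi(r\xi)\big(\Phi(\xi)-1\big)=\sum_r\min(r,r^{-1})^{2\alpha}g_r(r\xi),$$

where $g_1=\psi\Phi+\chi(2\,\cdot)$ and

$$g_r(\xi)=\frac{\psi(\xi)}{r^{2\alpha}+|\xi|^{2\alpha}}\quad(r<1),\qquad g_r(\xi)=\frac{-\psi(\xi)}{r^{-2\alpha}+|\xi|^{-2\alpha}}\quad(r>1).$$

The $g_r$ are supported in $|\xi|\le2$, and each of their derivatives is bounded uniformly in $r$. Let $\phi_r$ be the inverse Fourier transform of $s\mapsto g_r(rt,s)$. Then $\phi_r$ and each of its derivatives decay faster than any power, uniformly in $r$ and $t$. Inverting term by term,

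$$k=\sum_rk_r,\qquad k_r(x)=\min(r,r^{-1})^{2\alpha}\,r^{-d}\,\phi_r(x/r).$$

This is legitimate because $\|\hat k_r\|_{L_1}\lesssim\min(r,r^{-1})^{2\alpha}r^{-d}$ is summable.

Use decay of order $b+d+1$ together with $\langle x\rangle\le\max(1,r)\langle x/r\rangle$. For $|\beta|\le d$ this gives

$$|\partial^\beta k_r(x)|\lesssim w_r\,r^{-|\beta|}\langle x/r\rangle^{-d-1}\langle x\rangle^{-b},\qquad w_r=\begin{cases}r^{2\nu},&r\le1,\\ r^{\,b-d-2\alpha},&r>1.\end{cases} \tag{17}$$

By (11), $\sum_rw_r<\infty$. Summing (17) with $\beta=0$ proves the bound on $k$.

Next, the product rule, (17), and $\langle z\rangle\le\sqrt2\,\langle x\rangle\langle x-z\rangle$ give

$$\big|\mathcal D_x\big(k_r(x)k_{r'}(x-z)\big)\big|\lesssim\frac{w_rw_{r'}\langle z\rangle^{-b}}{\min(r,r')^d}\Big\langle\frac xr\Big\rangle^{-d-1}\Big\langle\frac{x-z}{r'}\Big\rangle^{-d-1}.$$

Of the last two factors, the narrower has integral $\lesssim\min(r,r')^d$ and the other is at most $1$. By Lemma 4,

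$$\Big|\int k_r(x)k_{r'}(x-z)\,d\rho(x)\Big|\lesssim\varepsilon\,w_rw_{r'}\langle z\rangle^{-b}.$$

The series for $k$ converges absolutely and uniformly, and $\rho$ is finite. Summing over $r$ and $r'$ therefore proves the bound on $E$. ∎

## C COUNTEREXAMPLES

Let $p\propto e^{-|x|}$. For small $h$, every design satisfies Assumption 2 with $\delta\equiv\log2$.

By the Glivenko–Cantelli theorem, there are designs with $n$ arbitrarily large and $\tau$ arbitrarily small. Moving $J$ points changes $\tau$ by at most $J/n$. In particular, we can also require $x_1=x_0$.

### C.1 Dependence on the Density: Proof of Proposition 3(a)

Put $\theta=\min(1,C_0)h^{d+1}/3$. Start from a design with $x_1=x_0$, $\tau\le\theta$ and $n\ge1/\theta$. Move its last $J=\lceil\theta n\rceil$ points to a common location $z$, noting that $J\le2\theta n<n$. The new design has $\tau\le3\theta$, so Assumption 1 holds and $\eta\le2h$.

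Let $g(z)$ be the resulting value of $G_\lambda(x_0,x_0)$. For small $h$ we have $\varepsilon(x_0)\le c$, so (16) gives $g(z)\gtrsim\kappa$ uniformly in $z$.

As $|z|\to\infty$, the matrix $K_n$ tends to a block diagonal matrix. By (4), $g(z)$ tends to the value $g(\infty)$ obtained by deleting those $J$ terms from $(\cdot,\cdot)_{n,\lambda}$. Placing the points at $x_0$ instead adds exactly $J/n$ to the minimum in (5). Thus $1/g(x_0)=1/g(\infty)+J/n$, and

$$g(\infty)-g(x_0)=\frac Jn\,g(x_0)\,g(\infty)\gtrsim\theta\kappa\,g(\infty)\gtrsim\theta\kappa^2.$$

On the other hand, $\widetilde K_\lambda(x_0,x_0)$ does not depend on $z$. So (1) bounds this difference by $4C_{x_0}h^{1-d}$, and (2) bounds it by $4C'_{x_0}h\,g(\infty)$. Substituting $\theta$ and $\kappa=p(x_0)^{-\nu/\alpha}h^{-d}$ gives both claims. ∎

### C.2 Large Discrepancy: Proof of Proposition 3(b)

Put $r=ah^{2/d}$, with $a\in(0,1]$ to be chosen. Start from a design with $x_1=x_0$, $\tau\le r^d$ and $n\ge1/\lambda$. The cube $Q=x_0+(-r,r]^d$ has empirical mass at most $2^d(L+1)r^d$. Move all design points in $Q$ other than $x_1$ out of $Q$. Then $\tau\lesssim r^d$, so Assumption 1 holds for a small fixed $a$.

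Let $\phi$ be smooth, supported in the open unit ball, with $\phi(0)=1$. The function $f=\phi((\cdot-x_0)/r)$ vanishes at $x_2,\dots,x_n$ and satisfies $\|f\|_{\mathbb H}^2\le r^{-2\nu}\|\phi\|_{\mathbb H}^2$. By (5),

$$G_\lambda(x_0,x_0)\ge\big(n^{-1}+\lambda\|f\|_{\mathbb H}^2\big)^{-1}\gtrsim\frac{r^{2\nu}}\lambda=h^{-d}(r/h)^{2\nu}.$$

Since $d\ge3$, we have $r/h\to\infty$ as $h\to0$. Meanwhile $\widetilde K_\lambda(x_0,x_0)=O(h^{-d})$ and $\eta=O((r/h)^d)$. Since $\alpha>d$ means $2\nu>d$,

$$\frac{|G_\lambda(x_0,x_0)-\widetilde K_\lambda(x_0,x_0)|}{h^{-d}\eta}\longrightarrow\infty.$$

So (1) fails for every finite constant. The same example shows that the exponent $2\nu/d$ in Theorem 1(b) cannot be lowered in this range. ∎
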